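# Short regular expressions from automata without large walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an $n$-state automaton over $\Sigma$ has a regular expression of size $|\Sigma|\,n^{O(d+\log k)}$ if its graph has directed treewidth less than $d$ and contains no subdivided acyclic wall of order $k$. The exponent is optimal up to a constant factor for $2\le d\le k\le\sqrt n$. Thus, we characterize the classes of graphs, closed under topological minors, whose automata have polynomial-size expressions over a fixed alphabet of at least two letters: they are the classes that exclude some acyclic wall. In every other such class, the worst-case size is either $n^{\Theta(\log n)}$ or $2^{\Omega(\sqrt n)}$. The same condition decides whether the 0-reversible languages of the class can be learned as regular expressions from positive data, with polynomial time and data.

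*Keywords:* Regular expressions, descriptional complexity, directed minors, identification from positive data

## 1. Introduction

Most learning algorithms for regular languages produce deterministic finite automata (DFAs), while their users want regular expressions (REs). Two obstacles separate these formalisms.

1. Automata with cycles may require expressions of exponential size [5,8].
2. Acyclic automata may still require size $n^{\Omega(\log n)}$ [5,11].

Fernau [7] avoids both by learning automata that are trees with loops. His paper ends with the challenge of finding further classes of DFAs whose conversion into REs escapes the exponential cost.

Several bounds of this kind are known; see the survey [10]. Over a fixed alphabet, Gruber and Holzer [9] obtain size $n^{O(t)}$ if the underlying undirected graph has treewidth $t$. Acyclic automata admit size $n^{O(\log n)}$. This improves to $n^{O(\log w)}$ if all paths have length at most $w$, or if the automaton is layered with $w$ states per layer [4,6]. These results do not tell us where polynomial size ends.

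We determine this border for all classes of automaton graphs that are closed under topological minors. This closure is natural here: deleting transitions, or replacing a chain of intermediate states by one arc that carries a word, should not make an automaton complicated. The border is given by a single family of obstructions, the *acyclic walls*.

Our main result (Theorem 1) is a conversion of size $|\Sigma|\,n^{O(d+\log k)}$ for graphs of directed treewidth less than $d$ without an acyclic wall of order $k$. Up to the constant in the exponent, it contains each of the upper bounds quoted above. By the Directed Grid Theorem [15], excluding an acyclic wall also bounds $d$. Hence, this exclusion alone guarantees polynomial size, even for automata with cycles. It bounds neither the undirected treewidth nor the length of paths, and some routing problems remain hard under it [16].

The new part of the characterization is the upper bound. The matching lower bounds follow from results of Cseresnyes and Seiwert [4] and of Gruber and Holzer [8].

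*Organization of the paper.* Section 2 collects definitions and quoted results, and Section 3 explains our strategy informally. Section 4 contains the graph theory and Section 5 the conversion algorithm. The characterization is proved in Section 6 and applied to learning in Section 7. Section 8 lists open questions.

## 2. Preliminaries

We write $\log$ for the binary logarithm. Throughout, $k\ge2$ and $d\ge1$ are integers.

### 2.1. Digraphs and walls

Digraphs may have loops. Paths are directed and repeat no vertex, and "disjoint" means vertex-disjoint. A class $\mathcal C$ is *closed* (under topological minors) if $H\in\mathcal C$ whenever some member of $\mathcal C$ contains a subdivision of $H$. To *split* a vertex $v$ is to replace it by an arc $v^-\to v^+$, where $v^-$ inherits the ingoing arcs and $v^+$ the outgoing arcs.

**Definition 1** (*walls*). The *acyclic grid* has vertices $(i,j)$ for $1\le i,j\le k$, with arcs $(i,j)\to(i,j+1)$ and $(i,j)\to(i+1,j)$.

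The *cylindrical grid* has vertices $(i,j)$ for $1\le i\le k$ and $j\in\mathbb Z_{2k}$. Its arcs are $(i,j)\to(i,j+1)$, together with $(i,j)\to(i+1,j)$ for odd $j$ and $(i+1,j)\to(i,j)$ for even $j$.

Splitting all vertices of indegree and outdegree two gives the *acyclic wall* $W_k$ and the *cylindrical wall* $C_k$, respectively. A digraph is *$W_k$-free* if it contains no subdivision of $W_k$.

We recognize acyclic walls as follows. Let $R_1,\dots,R_k$ be disjoint paths. For $1\le j\le k$ and $1\le i<k$, let $Q_{j,i}$ be disjoint paths from $R_i$ to $R_{i+1}$ whose inner vertices avoid $R_1,\dots,R_k$. If their ends occur on each of $R_1,\dots,R_k$ in the lexicographic order of $(j,i)$, then the union of all these paths contains a subdivision of $W_k$. In particular, $C_k$ contains one.

Directed treewidth is zero for acyclic digraphs and never exceeds the undirected treewidth. Beyond this, we need two facts about it.

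**Fact 1** ([14]). *If $G$ has directed treewidth less than $d$ and $X\subseteq V(G)$, then there is a set $S$ of at most $d$ vertices such that every strong component of $G-S$ contains at most $|X|/2$ vertices of $X$.*

Indeed, otherwise the components holding the majority of $X$ would form a haven of order $d+1$. The property passes to subgraphs of $G$.

**Fact 2** (*Directed Grid Theorem* [15]). *There is a function $f$ such that every digraph without a subdivision of $C_k$ has directed treewidth less than $f(k)$.*

### 2.2. Automata and regular expressions

Automata may be nondeterministic, and DFAs may be incomplete. The *graph* of an automaton has an arc $p\to q$ if some transition leads from $p$ to $q$. A DFA is *0-reversible* if it has one final state and its reversal is deterministic. Such a DFA is minimal if it has no useless states.

The *size* of an RE is the number of occurrences of letters, $\lambda$ and $\emptyset$ in it. An RE is *unambiguous* if each word of its language has exactly one parse.

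The *cycle rank* of an acyclic digraph is zero. For a strongly connected digraph with a cycle, it is one plus the least cycle rank obtainable by deleting a vertex. In general, it is the maximum over the strong components.

**Fact 3** ([8,19]). *If a 0-reversible DFA without useless states has cycle rank $r$, then every equivalent RE has size at least $2^{r/3}-1$.*

**Fact 4** ([4, Corollary 5.1 and Theorem 7.1]).

(a) *The binary words with $m$ zeros and $m$ ones require REs of size $m^{\Omega(\log m)}$.*

(b) *For odd $p\ge3$, the $\ell$-bit binary numbers divisible by $p$ require REs of size $\Omega(\ell^{-1}p^{\log(\ell/\log p)-2})$.*

## 3. Cutting walks into light pieces

In a digraph, write $x\preceq y$ if some walk, possibly empty, leads from $x$ to $y$. Write $x\prec y$ if, in addition, $y\not\preceq x$. Define the *intervals*
$$[x,y]=\{v\mid x\preceq v\preceq y\},\qquad \langle x,y\rangle=\{v\mid x\prec v\prec y\}.$$
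An expression for the walks from $x$ to $y$ involves only the vertices of $[x,y]$.

The classical conversion of acyclic automata cuts each walk in the middle and forms a union over all possible cut vertices. It pays a factor of about $n$ for halving the problem, which explains the size $n^{O(\log n)}$. We want to pay only a power of $b$ for shrinking the problem by a factor $b$.

Suppose that $b^{10}$ vertices are marked. Call a pair of marked vertices light if its interval contains at most a $1/b$ fraction of the graph. In a $W_k$-free graph, we find $b^5$ vertices such that every walk avoiding them consists of only $k^{O(1)}$ pieces. Each piece either joins a light pair or has no marked inner vertex.

We then mark these $b^5$ vertices and repeat with $\sqrt b$ in place of $b$. Read backwards, the process uses scales $b_0,b_0^2,b_0^4,\dots$. Hence, the cost of reaching any scale is at most a power of the gain made there.

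## 4. Digraphs without large walls

### 4.1. Weaves

**Definition 2** (*weaves*). A *weave of order $\omega$* consists of disjoint vertex sets $V_1,\dots,V_\omega$, called *windows*, and $\omega$ disjoint paths, called *rows*, such that:

- each row consists of nonempty subpaths in $V_1,\dots,V_\omega$, in this order;
- inside each window, the first vertex of every row reaches the last vertex of every row.

A *rung* is a path inside one window that joins two different rows and has no inner vertex on a row.

Weaves are relatives of grills [18], path-of-sets systems [3] and paths of well-linked sets [12], from which those papers extract grids. A polynomial bound in the Directed Grid Theorem is the subject of [2]. We need a polynomial bound for weaves and give a direct proof. The alternative between a long bare path and a tree with many leaves is taken from [3,18]. The second case uses pebble motion, cf. [17].

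**Lemma 1.** *A digraph with a weave of order $3k^6$ contains a subdivision of $W_k$.*

**Proof.** The rungs of any one window define a strongly connected digraph on the set of rows. A *block* consists of $2k^2$ consecutive windows. Its *contact graph* is the connected undirected graph in which two rows are adjacent if some rung of the block joins them.

*Case 1: some contact graph has no subtree with more than $k$ leaves.*

Every level of a breadth-first search tree then has at most $k$ vertices. There are at least $6k^3$ rows, so some shortest path $Q$ has $6k^2$ vertices. At most $k$ vertices outside $Q$ have a neighbor on $Q$, and each has at most three such neighbors.

Discard these neighbors and the two ends of $Q$. At least $6k^2-3k-2>(3k+1)(2k-2)$ vertices remain, in at most $3k+1$ runs. Hence, $Q$ has consecutive vertices $c_1,\dots,c_{2k-1}$ that have degree two in the contact graph.

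In every window of the block, $c_k$ can be reached from a row outside this run. So the window has all rungs $c_1\to\dots\to c_k$ or all rungs $c_{2k-1}\to\dots\to c_k$. One alternative occurs in at least $k^2$ windows. Taking one rung from each of $k(k-1)$ such windows, in the order described in Section 2.1, gives the wall.

*Case 2: every contact graph has a subtree with at least $k+1$ leaves.*

We grow disjoint paths $R_1,\dots,R_k$, starting with the parts of $k$ rows in $V_1$. Suppose that they end at last vertices of rows in window $t_0$, and that the next connection is needed from $R_i$ to $R_{i+1}$.

Let $t\ge t_0$, and let $B$ be a set of $k$ rows. Consider all disjoint extensions of the paths, inside windows $t_0+1,\dots,t$, that end at the last vertices in $V_t$ of the rows of $B$. Let $\Gamma_t(B)$ be the set of pairs $(x,y)$ such that some such extension puts $R_i$ on row $x$ and $R_{i+1}$ on row $y$. We observe:

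1. $\Gamma_t(B)\subseteq\Gamma_{t+1}(B)$, since all paths may follow their rows.
2. If $V_{t+1}$ has a rung from $x\in B$ to $y\notin B$, then replacing $x$ by $y$ maps $\Gamma_t(B)$ injectively into $\Gamma_{t+1}(B-x+y)$.
3. $|\Gamma_{t+k}(B')|\ge|\Gamma_t(B)|$ for all $B,B'$.

For the third item, fewer than $k$ vertices miss some row of $B$, some row of $B'$, and one of the $k$ windows. So they do not separate $B$ from $B'$ in these windows. Menger's theorem gives $k$ disjoint paths from $B$ to $B'$, and their bijection maps $\Gamma_t(B)$ into $\Gamma_{t+k}(B')$.

We proceed in rounds, each using $k$ windows followed by a block. We claim that, for $s\le k(k-1)$, some $B$ satisfies $|\Gamma(B)|\ge s$ at the start of round $s$. This is clear for $s=1$. By item 3, every $B$ satisfies it when the block of round $s$ begins.

Let $s<k(k-1)$, and assume that no $\Gamma(B)$ has more than $s$ elements at the end of this block. Then every $\Gamma(B)$ is constant during the block, and the injections of item 2 are bijections. Therefore, moving one element of $B$ to a free row along an edge of the contact graph, *in either direction*, carries $\Gamma(B)$ onto the corresponding set.

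Take for $B$ a set of $k$ leaves of the subtree. Using a further leaf as a parking place, such moves realize every permutation of $B$. The nonempty set $\Gamma(B)$ is thus invariant under all permutations. So it has $k(k-1)>s$ elements, a contradiction. This proves the claim.

In round $k(k-1)$, every $\Gamma(B)$ contains all pairs of distinct rows of $B$ when the block begins. Choose a rung in the next window, and extend the paths so that $R_i$ and $R_{i+1}$ lie on its initial and terminal rows. Let all paths follow their rows through this window. The rung is the required connection.

The $k(k-1)$ connections use at most $1+k^2(k-1)^2(k+2k^2)\le3k^6$ windows. □

### 4.2. Chains

A walk *follows* a chain $z_0\prec\dots\prec z_q$ if it meets $I_i=\langle z_{i-1},z_i\rangle$ for all $1\le i\le q$. It necessarily meets these sets in order.

**Lemma 2.** *Let $z_0\prec\dots\prec z_{2\omega}$ be a chain in $H$. If every set of fewer than $\omega$ vertices is avoided by some walk following the chain, then $H$ has a weave of order $\omega$.*

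**Proof.** Let $H'$ be the union of all walks from $I_1$ to $I_{2\omega}$ that follow the chain. By Menger's theorem, $H'$ contains $\omega$ disjoint paths from $I_1$ to $I_{2\omega}$.

Each of these paths follows the chain. To see this, fix $1<i<2\omega$. Call a vertex $v\notin I_i$ *early* if $v\prec z_i$, and *late* if $z_{i-1}\prec v$. No vertex is both. Every arc of $H'$ lies on a walk through $I_i$. So if both its ends are outside $I_i$, they are both early or both late. As $I_1$ is early and $I_{2\omega}$ is late, each of our paths meets $I_i$.

Order the strong components of $H$ topologically. Let $V_t$ be the union of those after the component of $z_{2t-2}$, up to and including that of $z_{2t}$. Then $V_t$ contains $I_{2t-1}\cup I_{2t}$, and every walk between vertices of $V_t$ stays in $V_t$. Inside $V_t$, the first vertex of each path reaches the last vertex of each path via $z_{2t-1}$. □

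From now on, put $\omega=3k^6$, $q=4\omega^2$ and $a=q+2$.

**Lemma 3.** *Let $H$ be $W_k$-free and $Z\subseteq V(H)$. Some set $Y$ of at most $\omega|Z|^4$ vertices meets every walk that follows a chain $z_0\prec\dots\prec z_q$ of vertices of $Z$.*

**Proof.** Consider each quadruple $(z,z',z'',z''')\in Z^4$. If fewer than $\omega$ vertices can meet all paths from $\langle z,z'\rangle$ to $\langle z'',z'''\rangle$, put one such set of vertices into $Y$.

Suppose that a walk avoiding $Y$ follows a chain $z_0\prec\dots\prec z_q$ in $Z$. Then, for all $i<j$, no set of fewer than $\omega$ vertices meets all paths from $I_i$ to $I_j$.

Consider the subchain $z'_s=z_{2\omega s}$, $0\le s\le2\omega$, and any set $S$ of fewer than $\omega$ vertices. Each interval $\langle z'_{s-1},z'_s\rangle$ contains $\omega$ disjoint intervals $\langle z_{i-1},z_{i+1}\rangle$ with $i$ odd. One of them, say for $i=i_s$, misses $S$.

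For each $1\le s<2\omega$, take a path from $I_{i_s+1}$ to $I_{i_{s+1}}$ that avoids $S$. Consecutive paths can be joined through the appropriate $z_{i_s}$, inside $\langle z_{i_s-1},z_{i_s+1}\rangle$. The resulting walk avoids $S$ and follows the subchain. Lemmas 2 and 1 now give a subdivision of $W_k$, a contradiction. □

### 4.3. Thinning the marked vertices

Let $\beta\ge4$ be an absolute integer constant such that $(61\ln b)^4\le\sqrt b/2$ for all $b\ge\beta$. Put $b_0=\max\{\beta,a,d\}$.

**Lemma 4.** *Let $G$ be $W_k$-free and of directed treewidth less than $d$. Let $H$ be a subgraph with $h$ vertices, let $b\ge b_0$, and let $X\subseteq V(H)$ with $|X|\le b^{10}$. Then there is a set $Y\subseteq V(H)$ with $|Y|\le b^5$ such that no sequence $x_1,\dots,x_a\in X\setminus Y$ satisfies*
$$|[x_i,x_{i+1}]|>h/b\ \text{ in } H-Y\qquad\text{for all }1\le i<a.$$

**Proof.** While some strong component has more than $h/(3b)$ vertices, break it up by Fact 1. The treated components with sizes in $(h/2^{i+1},h/2^i]$ are disjoint, so there are fewer than $2^{i+1}$ of them. Only indices with $2^i<3b$ occur. Hence, we delete a set $S$ of at most $12db$ vertices. For the rest of the proof, intervals are taken in $H_0=H-S$.

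Call $(x,y)\in(X\setminus S)^2$ *heavy* if $|[x,y]|>h/b$. The set $\langle x,y\rangle$ arises from $[x,y]$ by removing at most two strong components. For a heavy pair, it therefore has more than $h/(3b)$ vertices.

There are at most $b^{20}$ heavy pairs. Greedily choose vertices, each lying in at least a $1/(3b)$ fraction of the sets $\langle x,y\rangle$ not yet met. This gives a set $Z$ that meets all of them, with $|Z|\le60b\ln b+1$.

Let $Y$ consist of $S$ and the set given by Lemma 3 for $H_0$ and $Z$. Since $\omega\le\sqrt b$ and $d\le b$,
$$|Y|\le12db+\omega(61b\ln b)^4\le b^5.$$

If a forbidden sequence existed, all its consecutive pairs would be heavy. Choose $z_{i-1}\in Z\cap\langle x_i,x_{i+1}\rangle$. Then
$$x_1\prec z_0\prec x_2\prec z_1\prec\dots\prec z_q\prec x_a.$$
A walk through $x_1,\dots,x_a$ in $H-Y$ would follow $z_0\prec\dots\prec z_q$, contrary to the choice of $Y$. □

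## 5. The conversion algorithm

Fix a digraph $G$ of directed treewidth less than $d$, and regard walks as words over its arcs. For $U\subseteq V(G)$ and arbitrary vertices $u,v$, let $L(u,U,v)$ be the set of nonempty walks from $u$ to $v$ whose inner vertices lie in $U$. Let $K(u,U,v)$ be the same set, with $\lambda$ added if $u=v$.

Let $T(U)$ be the least number such that every $L(u,U',v)$ with $U'\subseteq U$ has an unambiguous RE of at most that size. Thus, $T$ is monotone, $T(\emptyset)=1$, and $K(u,U,v)$ needs size at most $2T(U)$. For real $\eta\ge0$, let $\tau(\eta)$ be the maximum of $T(U)$ over all $U$ with $|U|\le\eta$.

### 5.1. Removing few vertices

The first step combines separators, as used in [6,9], with the classical halving of walks.

**Lemma 5.** *If $|X|\le N$ and $N\ge2$, then $T(U)\le N^{4d+25\log N}\,T(U\setminus X)$.*

**Proof.** Let $F(m)$ be the maximum of $T(U')$ over all $U'\subseteq U$ with $|U'\cap X|\le m$. Then $F(0)=T(U\setminus X)$. Consider such a set $U'$ for $m\ge1$, and apply Fact 1 to $G[U']$ and $U'\cap X$ to obtain $S$.

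Order the strong components of $G[U'\setminus S]$ topologically. Let $U_1$ be the longest initial segment with at most $m/2$ vertices of $X$, let $U_2$ be the next component, and let $U_3$ be the rest. Each part has at most $m/2$ vertices of $X$, and no arc leads back to an earlier part.

Cut a walk of $L(u,U'\setminus S,v)$ at its first and last inner visit to each set $U_i\cap X$ that it visits. This writes the language as a disjoint union of at most $(m^2+1)^3$ unambiguous products. Each product has at most three factors $K(x,U_i,y)$ and at most four factors $L(x,U'\setminus(S\cup X),y)$. The total size is at most $80m^6F(\lfloor m/2\rfloor)$.

The vertices of $S$ are restored one at a time by the unambiguous identity [20]
$$L(u,P\cup\{s\},v)=L(u,P,v)\ \cup\ L(u,P,s)\,L(s,P,s)^*\,L(s,P,v)\qquad(s\notin P).$$
Hence, $F(m)\le80\cdot4^dm^6F(\lfloor m/2\rfloor)$. At most $2\log N$ halvings lead to $m=0$, and $(80\cdot4^dN^6)^{2\log N}\le N^{4d+25\log N}$. □

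### 5.2. Passing from one scale to the next

**Lemma 6.** *Let $|X|\le N$, $N\ge3a$ and $\eta\ge0$. Suppose that no sequence $x_1,\dots,x_a\in X\cap U$ satisfies $|[x_i,x_{i+1}]|>\eta$ in $G[U]$ for all $i<a$. Then*
$$T(U)\le N^{9\log a}\bigl(T(U\setminus X)+\tau(\eta)\bigr).$$

**Proof.** The assumption passes to subsets of $U$, so it suffices to describe $L(u,U,v)$. Put $M=X\cap U$, $U^\circ=U\setminus X$ and $\sigma=T(U^\circ)+\tau(\eta)$. Call $(x,y)\in M^2$ *light* if $|[x,y]|\le\eta$ in $G[U]$, and *heavy* otherwise. The assumption, applied to a constant sequence, shows that every pair $(x,x)$ is light.

For $x\in M$ and any vertex $w$, define
$$B(x,w)=\bigcup_{y\in M:\ (x,y)\text{ light}}K(x,U,y)\,L(y,U^\circ,w).$$
This description is unambiguous, because it cuts a walk at its last visit to $M$ before the final vertex. The walks of $K(x,U,y)$ stay in $[x,y]$, so $B(x,w)$ has size at most $2N\sigma$.

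Let $D$ be the $M\times M$ matrix with entry $B(x,x')$ for heavy pairs and $\emptyset$ for light pairs. We claim that, unambiguously,
$$L(u,U,v)=L(u,U^\circ,v)\ \cup\ \bigcup_{t=0}^{a-2}\ \bigcup_{x,x'\in M}L(u,U^\circ,x)\,D^t(x,x')\,B(x',v).\tag{1}$$

Given a walk with an inner vertex in $M$, let $x_1$ be its first inner visit to $M$. Let $x_{i+1}$ be the first later inner visit to $M$ for which $(x_i,x_{i+1})$ is heavy. By assumption, there are at most $a-1$ such visits. Cutting at them gives a factorization as in (1).

Conversely, every word on the right-hand side belongs to $L(u,U,v)$. In a walk of $B(x,w)$, every visit $y'\in M$ before the final vertex satisfies $[x,y']\subseteq[x,y]$ for a light pair $(x,y)$. So $(x,y')$ is light. Consequently, any factorization as in (1) must cut at precisely the visits $x_i$. This proves the claim.

Using $D^t=D^{\lceil t/2\rceil}D^{\lfloor t/2\rfloor}$, each entry of $D^t$, for $t\ge1$, has size at most $(2N)^{\lceil\log t\rceil+1}\sigma$. Hence, (1) has size at most
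$$3aN^2(2N)^{\log a+2}\sigma\le N^{9\log a}\sigma.\qquad\square$$

### 5.3. Combining the scales

Let $b_j=b_0^{2^j}$.

**Algorithm 1.** `convert`$(u,U,v)$

1. If $|U|\le b_0^5$, describe $L(u,U,v)$ by Lemma 5 with $X=U$, and stop.
2. Let $J$ be least with $b_J^5\ge|U|$, and put $X_J=U$. For $j=J-1,\dots,0$, let $X_j$ be the set given by Lemma 4 for $H=G[U]$, $b=b_j$ and $X=X_{j+1}$.
3. Expand $L(u,U,v)$ by Lemma 5 with $X=X_0$. Give the resulting languages level 0.
4. For $j=0,\dots,J-1$, expand each language of level $j$ by Lemma 6 with $X=X_{j+1}$ and $\eta=|U|/b_j$. Give the factors whose inner vertices avoid $X_{j+1}$ level $j+1$.
5. Call `convert` recursively for the light intervals that arose.

Step 2 is possible because $|X_{j+1}|\le b_{j+1}^5=b_j^{10}$. A language of level $J$ is empty or consists of one arc.

**Theorem 1** (*Conversion Theorem*). *Let $A$ be an automaton over $\Sigma$ with $n\ge2$ states whose graph is $W_k$-free and has directed treewidth less than $d$. Then $L(A)$ has an RE of size $|\Sigma|\,n^{O(d+\log k)}$, with an absolute constant in the exponent. Given $d$ and $k$, it can be computed within a time bound of the same form. It is unambiguous if $A$ is deterministic.*

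**Proof.** Put $e=90\log a$, $g=4d+125\log b_0$ and $c=2e+5g+1$. Then $c=O(d+\log k)$. We prove $T(U)\le\max\{2,h\}^c$ by induction on $h=|U|$.

If $h\le b_0^5$, Lemma 5 gives $T(U)\le\max\{2,h\}^g$.

Otherwise, take the sets $X_j$ of the algorithm. Lemma 5 with $N=b_0^5$ gives
$$T(U)\le b_0^{5g}\,T(U\setminus X_0).$$
For $j<J$, apply Lemma 6 to $U\setminus X_j$ with $X=X_{j+1}$, $N=b_j^{10}$ and $\eta=h/b_j$. Its assumption is the conclusion of Lemma 4. By monotonicity,
$$T(U\setminus X_j)\le b_j^{e}\bigl(T(U\setminus X_{j+1})+\tau(h/b_j)\bigr).$$

We have $T(U\setminus X_J)=1$ and $b_0b_1\cdots b_j\le b_j^2$. Moreover, $2\le h/b_j<h$ for $j<J$, so the induction hypothesis applies. Therefore,
$$T(U)\le2b_0^{5g}\sum_{j<J}b_j^{2e}\Bigl(\frac h{b_j}\Bigr)^c\le2h^c\sum_{j\ge0}\frac1{b_j}\le\frac{4h^c}{b_0}\le h^c.$$

To describe $L(A)$, take the union of $K(u,V(G),v)$ over initial states $u$ and final states $v$. Then replace each arc by the union of its labels.

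For the running time, the sets of Fact 1 are found by exhaustive search in time $n^{d+O(1)}$. All other choices need only reachability, greedy selection and maximum flows. The number of expansion steps is polynomial in $n$ and in the size of the output. □

Because each walk is described exactly once, the construction also respects weights.

**Corollary 1.** *Let an acyclic $W_k$-free digraph with $n\ge2$ vertices have arc weights in a semiring. The sum of the weights of all paths between two given vertices is computed by a formula of size $n^{O(\log k)}$ that uses only addition and multiplication.*

**Proof.** Take $d=1$. Every starred subexpression describes closed walks and hence denotes $\emptyset$, so its star may be replaced by $\lambda$. Now read the unambiguous expression as a formula. □

## 6. Characterization theorems

### 6.1. Walls force long expressions

The following observation is in the spirit of McNaughton's argument [19].

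**Lemma 7.** *Let $A$ be a 0-reversible DFA with one label per arc. Every RE for $L(A)$ yields an RE of no greater size for the accepting walks of $A$.*

**Proof.** Simplify the RE so that every occurrence of a letter is used by some word. Suppose that parses of $xcy$ and $x'cy'$ use the same occurrence for the displayed letter $c$. Then $xcy'\in L(A)$. Reading $cy'$ backwards from the final state shows that $x$ and $x'$ lead to the same state. Thus, each occurrence corresponds to a single arc, by which we replace it. □

**Lemma 8.** *There are minimal 0-reversible DFAs over two letters, with graphs $W_k$ and $C_k$, that require REs of size $k^{\Omega(\log k)}$ and $2^{\Omega(k)}$, respectively.*

**Proof.** All indegrees and outdegrees in a wall are at most two. The bipartite graph of tails and heads is therefore 2-edge-colorable. Such a coloring is a labeling that is deterministic in both directions.

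In $W_k$, make $(1,1)$ initial and $(k,k)$ final. Map the arcs of the two grid directions to 0 and 1, and the arcs created by splitting to $\lambda$. The accepting walks become the words with $k-1$ zeros and $k-1$ ones. Lemma 7 and Fact 4(a) give the bound.

In $C_k$, make any one vertex initial and final. A set $S$ of fewer than $k$ vertices misses one of the $k$ concentric cycles, one outward path and one inward path. So all concentric cycles missing $S$ lie in one strong component of $C_k-S$, and these components are nested as $S$ grows. Hence, the cycle rank is at least $k$, and Fact 3 applies. □

### 6.2. Closed classes

Fix an alphabet with at least two letters. Let $\rho_{\mathcal C}(n)$ be the least size that suffices for REs of all automata with at most $n$ states and graph in $\mathcal C$.

**Theorem 2** (*Characterization Theorem*). *For every closed class $\mathcal C$, exactly one of the following holds.*

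1. *Some $W_k$ is not in $\mathcal C$, and $\rho_{\mathcal C}(n)\le n^{O(1)}$.*
2. *Every $W_k$ is in $\mathcal C$, some $C_k$ is not, and $\rho_{\mathcal C}(n)=n^{\Theta(\log n)}$.*
3. *Every $C_k$ is in $\mathcal C$, and $\rho_{\mathcal C}(n)\ge2^{\Omega(\sqrt n)}$.*

*In the first case, the conversion takes polynomial time. The lower bounds already hold for 0-reversible DFAs.*

**Proof.** Since $C_k$ contains a subdivision of $W_k$, the three conditions on $\mathcal C$ are exclusive and exhaustive. In the first two cases, Fact 2 bounds the directed treewidth by a constant. Theorem 1 gives the upper bounds, with constant $k$ in the first case and with $k=n$ in the second. Both walls have $O(k^2)$ vertices, so Lemma 8 gives the lower bounds. □

The bound in the third case cannot be raised in general, since planar automata have REs of size $2^{O(\sqrt n)}$ [6].

### 6.3. Optimality of the exponent

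**Theorem 3.** *Let $n$ be sufficiently large and $2\le d\le k\le\sqrt n$. Some DFA with at most $n$ states and at most $n^2$ letters has a $W_k$-free graph of directed treewidth less than $d$ and requires REs of size $n^{\Omega(d+\log k)}$.*

**Proof.** Suppose that a digraph has layers of at most $p$ vertices, with arcs only inside layers and between consecutive layers. Its undirected treewidth is then less than $2p$. Since $W_k$ has undirected treewidth at least $k$, the digraph is $W_k$-free if $2p\le k$.

First, take $p=\lfloor d/2\rfloor$ and $\ell=\lfloor n/p\rfloor$ layers, with all permitted arcs and loops. Give each arc its own letter, and make one state initial and final. Under vertex deletions, the graph stays strongly connected until a layer becomes empty. When that happens, continue with the longer side. At least $\log\ell$ layers are emptied before no cycle remains. So the cycle rank is at least $p\log\ell$, and Fact 3 gives size $n^{\Omega(d)}$. This suffices if $k$ is bounded by a constant.

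For large $k$, take an odd $p$ between $k/4$ and $k/2$, and put $\ell=\lfloor n/p\rfloor-1\ge\sqrt n$. The language of Fact 4(b) has an acyclic DFA with $\ell+1$ layers of at most $p$ states. It requires size $n^{\Omega(\log k)}$. Choose the harder of the two automata. □

## 7. An application: learning reversible languages

For a closed class $\mathcal C$, let $\mathcal R(\mathcal C)$ consist of the 0-reversible languages whose minimal DFA has its graph in $\mathcal C$. The alphabet is again fixed and has at least two letters.

Adapting [13] to positive data, we say that $\mathcal R(\mathcal C)$ is *identifiable by REs with polynomial time and data* if some algorithm has two properties:

1. It maps each finite sample $I$, in polynomial time, to an RE matching all words of $I$.
2. Each $L\in\mathcal R(\mathcal C)$ has a characteristic sample $\chi(L)\subseteq L$ whose total length is polynomial in the size of the minimal DFA. All samples with $\chi(L)\subseteq I\subseteq L$ yield the same RE, and this RE describes $L$.

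Such an algorithm identifies the class in the limit.

**Theorem 4.** *For a closed class $\mathcal C$, the class $\mathcal R(\mathcal C)$ is identifiable by REs with polynomial time and data if and only if $\mathcal C$ excludes some acyclic wall.*

**Proof.** Angluin's algorithm [1] computes, in polynomial time, the minimal DFA of the smallest 0-reversible language containing the sample. A target with $n$ states has a characteristic sample of $O(n)$ words of length $O(n)$.

If $W_k\notin\mathcal C$, number the states of this DFA canonically and run the conversion of Theorem 1 with parameters $k$ and $d=f(k)$. Intermediate hypotheses need not have their graphs in $\mathcal C$. So if the conversion does not deliver, within its time bound, an RE matching the sample, output the union of the sample words. Once the characteristic sample is present, the DFA is the target automaton and the conversion succeeds.

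Conversely, running a learner on $\chi(L)$ produces an RE for $L$ of size polynomial in the minimal DFA. By Lemma 8, this is impossible if $\mathcal C$ contains every $W_k$. □

## 8. Prospects and open questions

The constants in our exponent are large, so Algorithm 1 should be read as a classification tool rather than as a practical converter. Theorem 2 also concerns only the graph of an automaton. Special labelings may allow short expressions even on large walls.

We leave three questions.

- Our algorithm treats overlapping intervals independently. Can a single state elimination order achieve polynomial size on $W_k$-free graphs?
- Which closed classes admit expressions of linear size?
- Can one compute, for each individual 0-reversible automaton, an RE polynomially close to the shortest one, in time polynomial in that size?

## References

[1] D. Angluin, Inference of reversible languages, Journal of the ACM 29 (1982) 741–765.

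[2] V. Campos, A. Ibiapina, R. Lopes, R. Nogueira, I. Sau, Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem, arXiv:2611.34710, 2026.

[3] C. Chekuri, J. Chuzhoy, Polynomial bounds for the grid-minor theorem, Journal of the ACM 63 (2016), Article 40.

[4] E. Cseresnyes, H. Seiwert, Regular expression length via arithmetic formula complexity, arXiv:2012.15617.

[5] A. Ehrenfeucht, P. Zeiger, Complexity measures for regular expressions, Journal of Computer and System Sciences 12 (1976) 134–146.

[6] K. Ellul, B. Krawetz, J. Shallit, M. Wang, Regular expressions: new results and open problems, Journal of Automata, Languages and Combinatorics 10 (2005) 407–437.

[7] H. Fernau, Algorithms for learning regular expressions from positive data, Information and Computation 207 (2009) 521–541.

[8] H. Gruber, M. Holzer, Finite automata, digraph connectivity, and regular expression size, in: ICALP (2), volume 5126 of LNCS, Springer, 2008, pp. 39–50.

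[9] H. Gruber, M. Holzer, Provably shorter regular expressions from finite automata, International Journal of Foundations of Computer Science 24 (2013) 1255–1279.

[10] H. Gruber, M. Holzer, From finite automata to regular expressions and back: a summary on descriptional complexity, arXiv:1405.5594, 2014.

[11] H. Gruber, J. Johannsen, Optimal lower bounds on regular expression size using communication complexity, in: FoSSaCS, volume 4962 of LNCS, Springer, 2008, pp. 273–286.

[12] M. Hatzel, S. Kreutzer, M.G. Milani, I. Muzi, Cycles of well-linked sets and an elementary bound for the Directed Grid Theorem, in: FOCS, IEEE, 2024.

[13] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Machine Learning 27 (1997) 125–138.

[14] T. Johnson, N. Robertson, P.D. Seymour, R. Thomas, Directed tree-width, Journal of Combinatorial Theory, Series B 82 (2001) 138–154.

[15] K. Kawarabayashi, S. Kreutzer, The Directed Grid Theorem, in: STOC, ACM, 2015; full version arXiv:1411.5681.

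[16] K. Kawarabayashi, N. Lorenz, M.G. Milani, J. Stegemann, Directed disjoint paths remains W[1]-hard on acyclic digraphs without large grid minors, arXiv:2507.09868, 2025.

[17] D. Kornhauser, G. Miller, P. Spirakis, Coordinating pebble motion on graphs, the diameter of permutation groups, and applications, in: FOCS, IEEE, 1984, pp. 241–250.

[18] A. Leaf, P. Seymour, Tree-width and planar minors, Journal of Combinatorial Theory, Series B 111 (2015) 38–53.

[19] R. McNaughton, The loop complexity of pure-group events, Information and Control 11 (1967) 167–176.

[20] R. McNaughton, H. Yamada, Regular expressions and state graphs for automata, IRE Transactions on Electronic Computers 9 (1960) 39–47.
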